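\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ht}{\tilde{\mathcal{H}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{A Convex Feasibility Problem for Which Every Nonconstant Douglas--Rachford Sequence Converges Only Weakly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a closed hyperplane and a closed, convex set, meeting in a single point, for which the Douglas--Rachford algorithm converges strongly only if it is started at a fixed point. From every other initial point, and for every relaxation parameter in $(0,2)$, the iterates, both shadow sequences and all their Ces\`aro means converge weakly but not strongly. This strengthens the counterexamples of Quan and Patrinos and of B\`ui, Luo and Wang, which concern the unrelaxed algorithm with a specially chosen initial point.
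\end{abstract}

\section{Introduction}
Let $\HH$ be a real Hilbert space, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Two intersecting closed, convex sets $A,B\subseteq\HH$ define the feasibility problem
\begin{equation*}\label{eq:problem}\tag{P}
    \textnormal{Find } x\in A\cap B.
\end{equation*}

A standard way to solve \eqref{eq:problem} is the splitting method of \citet{douglas1956}, in the form given by \citet{lions1979} and relaxed by \citet{eckstein1992}. Write $P_C$ for the projector onto a nonempty, closed, convex set $C$, and put $R_C=2P_C-\id$. Given $y_0\in\HH$ and a relaxation parameter $\lambda\in(0,2)$, the method computes, for $n\in\N=\{0,1,2,\ldots\}$,
\begin{equation*}\label{eq:dr}\tag{DR}
    y_{n+1}=(1-\lambda)y_n+\lambda T_{A,B}(y_n),\qquad T_{A,B}=\tfrac12(\id+R_BR_A)=\id-P_A+P_BR_A.
\end{equation*}
The classical algorithm is the case $\lambda=1$. The sequences $\{P_A(y_n)\}$ and $\{P_BR_A(y_n)\}$ are called the shadow sequences.

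The following theorem combines results of \citet{lions1979}, \citet{eckstein1992} and \citet{svaiter2011}; see \citet[Theorem~26.11]{bauschke2017}. The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence.

\begin{theorem}\label{thm:weak}
For $A,B$ as in \eqref{eq:problem} and $\{y_n\}$ as in \eqref{eq:dr}, there is a point $y\in\Fix T_{A,B}$ such that
\begin{enumerate}
    \item $y_n\rightharpoonup y$,
    \item $P_A(y_n)\rightharpoonup P_A(y)\in A\cap B$ and $P_A(y_n)-P_BR_A(y_n)\to0$.
\end{enumerate}
\end{theorem}

\citet[Remark~2.2]{aragon2014} recorded as open the question whether the convergence in Theorem~\ref{thm:weak} is always strong. \citet{bui2020} gave a counterexample for general maximally monotone operators. For \eqref{eq:problem} itself, the question was answered in the negative by \citet{quan2026}, who lifted an orbit constructed by \citet{bauschke2026a} to a product space and also treated Ces\`aro means. At the same time, \citet{bui2026} obtained a counterexample from the hyperplane and cone of \citet{hundal2004}. Since then, \citet{bauschke2026b,bauschke2026c} have given simpler examples for alternating projections and an example for FISTA, with initial points on the generating rays of a cone.

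All these results follow particular orbits. They leave open whether strong convergence can always be recovered by changing the initial point or the relaxation parameter. We show that it cannot: in Theorem~\ref{thm:main}, one explicit pair $(A,B)$, with $A$ a hyperplane, is a counterexample for every $\lambda\in(0,2)$ and every $y_0\notin\Fix T_{A,B}$. This set of initial points is the largest possible, since a fixed point generates a constant sequence. The closest statement of this kind known to us is due to \citet[Theorem~3.3]{kopecka2017}. They found five subspaces such that every nonzero point has a sequence of successive projections that does not converge strongly, but the order of the projections there is allowed to depend on the point.

\begin{remark}
Neither of the two earlier counterexamples for \eqref{eq:dr} has this property. In \citet{quan2026}, $A=\Ht\times\{0\}$ and $B$ is the closed convex hull of $0$ and the points $(z_{n+1},z_{n+1}-z_n)$, where $\ip{z_0}{z_n}\geq0$ for all $n$ \citep[Proposition~6.2]{bauschke2026a}. Hence $P_B(-z_0,0)=0$, and $T_{A,B}$ maps $(-z_0,0)$ to the fixed point $0$. In \citet{bui2026}, $A=\{e\}^\perp$ for a unit vector $e$, and $B$ is a cone with $A\cap B=\{0\}$ whose polar cone contains $-e$. The polar of any such cone contains some $w\notin\R e$, and subtracting a positive multiple of $e$ we may assume $\ip{w}{e}\leq0$. Then $R_A(w)$ is not a fixed point, but $T_{A,B}$ maps it to the fixed point $-\ip{w}{e}e$.
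\end{remark}

\section{Main result}
As in \citet{hundal2004} and \citet{bauschke2026b}, our set is built from a curve of directions and a weight that varies faster than exponentially along it. Here the curve is infinite in both directions, and it specifies the constraints defining $B$. No orbit will be computed. The argument uses only four geometric properties, valid throughout $B$.

Let $\Ht=\ell^2(\Z)$ and $\HH=\Ht\times\R$. For $x\in\Ht$, let $L_x:\R\to\R$ be the function that is affine on each interval $[i,i+1]$, $i\in\Z$, and satisfies $L_x(i)=x(i)-x(i+1)$. It depends linearly on $x$, is bounded in absolute value by $2\|x\|$, and is Lipschitz with constant $3\|x\|$. For $t\in\R$ and $r\in[0,1]$, put
\[
    \alpha(t)=\frac14+\frac1{12(1+e^t)},\qquad \varphi(t)=200t+\sinh(2t),\qquad h_r(t)=r^{\alpha(t)}e^{\varphi(t)}-r2^t,
\]
and note that $\frac14<\alpha(t)<\frac13$. The two sets are
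\begin{equation}\label{eq:sets}
    A=\Ht\times\{0\},\qquad B=\{(x,r)\in\Ht\times[0,1]: L_x(t)\leq h_r(t)\text{ for all }t\in\R\}.
\end{equation}
For $r\in(0,1]$, we also set
\[
    S(r)=200+\Big(\frac{\ln(1/r)}{48}\Big)^{2/3},\qquad \eta(r)=\frac{180}{S(r)}.
\]
The function $\eta$ is increasing, and
\begin{equation}\label{eq:eta}
    \eta(1)<1,\qquad \lim_{r\downarrow0}\eta(r)=0,\qquad \sum_{j\in\N}\eta(2^{-j})^2<\infty.
\end{equation}

The main point of the next proposition is \ref{item:dilate}. It says that the horizontal slices of $B$ are almost cones: a point can be dilated within its slice at the price of a relatively small correction.

\begin{proposition}\label{prop:set}
The set $B$ is closed and convex, and $A\cap B=\{0\}$. There are a dense set $U\subseteq\Ht$ and numbers $r_u>0$ with $(r_uu,r_u)\in B$ for $u\in U$, such that the following hold whenever $(x,r)\in B$ and $r>0$:
\begin{enumerate}
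    \item\label{item:shrink} $(cx,c^3r)\in B$ for each $c\in[0,1]$,
    \item\label{item:lower} $\|x\|\geq \frac r4\,(3+2\ln(1/r))^{-1/2}$,
    \item\label{item:raise} $(2x+79ru,81r)\in B$ for each $u\in U$ with $r\leq r_u$,
    \item\label{item:dilate} there is $\xi\in\Ht$ with $\|\xi\|\leq\eta(r)\|x\|$, $(\frac32x+\frac12\xi,r)\in B$ and $(x+2\xi,r)\in B$.
\end{enumerate}
\end{proposition}

\begin{proof}
For fixed $t$, the map $x\mapsto L_x(t)$ is linear and continuous, and $r\mapsto h_r(t)$ is concave and continuous. So $B$ is closed and convex. Since $h_0=0$, we have $(x,0)\in B$ exactly when $x$ is a nondecreasing sequence, which in $\ell^2(\Z)$ means $x=0$.

\ref{item:shrink} We have $h_{c^3r}\geq ch_r$, because $c^{3\alpha(t)}\geq c\geq c^3$.

\ref{item:lower} Choose $t<0$ with $\sinh(-2t)=1+\ln(1/r)$. Then $e^{\varphi(t)}\leq r2^t/2$, so $-2\|x\|\leq L_x(t)\leq-r2^t/2$. Moreover, $e^{-2t}\leq3+2\ln(1/r)$ and $2^t\geq e^t$. The bound follows.

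\ref{item:raise} Let $U$ be the dense set of all $u\in\Ht$ with $u(i)=2^i$ for all sufficiently negative $i$. If $u\in U$, the convexity of $t\mapsto2^t$ gives $L_u(t)\leq-2^t$ for all sufficiently negative $t$. As $L_u$ is bounded, there is thus $C_u>0$ with $79(L_u(t)+2^t)\leq C_ue^{\varphi(t)}$ for all $t\in\R$. Take $r_u\in(0,1/81]$ with $C_ur_u^{2/3}\leq1$. For $0<r\leq r_u$ we have $C_ur\leq r^{1/3}\leq r^{\alpha(t)}$, and hence
\[
    79rL_u(t)\leq r^{\alpha(t)}e^{\varphi(t)}-79r2^t.
\]
Dividing by $79$ shows that $(r_uu,r_u)\in B$. Adding $2L_x(t)\leq2h_r(t)$ instead, and using $81^{\alpha(t)}\geq3$, gives $L_{2x+79ru}\leq h_{81r}$.

\ref{item:dilate} Write $h=h_r$ and $S=S(r)$. Since $a/b+b^2\geq a^{2/3}$ for $a\geq0$ and $b>0$,
\[
    \frac{d}{dt}\ln\big(r^{\alpha(t)}e^{\varphi(t)}\big)\geq200+\frac{\ln(1/r)}{48}e^{-|t|}+e^{2|t|}\geq S.
\]
As $t\mapsto-r2^te^{-St}$ is increasing, it follows that
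\begin{equation}\label{eq:steep}
    t\mapsto e^{-St}h(t)\quad\text{is increasing on }\R.
\end{equation}
If $L_x\leq h/2$ everywhere, then $\frac32L_x=L_x+\frac12L_x\leq h$, and $\xi=0$ works. Otherwise, let
\[
    \tau=\sup\{t\in\R: L_x(t)>h(t)/2\},
\]
which is finite because $L_x$ is bounded and $h(t)\to\infty$ as $t\to\infty$. At points of this set we have $h/2<L_x\leq h$, so $h>0$ there. By \eqref{eq:steep}, $h>0$ on $[\tau,\infty)$. Continuity gives $L_x(\tau)\geq h(\tau)/2$, whereas \eqref{eq:steep} gives $L_x(\tau-2/S)\leq e^{-2}h(\tau)\leq h(\tau)/6$. The Lipschitz bound on $L_x$ therefore yields
\[
    h(\tau)\leq18\|x\|/S.
\]
Define $\xi(i)=2^{i-\tau}h(\tau)$ for $i\leq\tau+3$, and $\xi(i)=0$ otherwise. Then $\|\xi\|\leq10h(\tau)\leq\eta(r)\|x\|$. Further, $L_\xi\leq8h(\tau)$ on $\R$, and the convexity of $t\mapsto2^t$ gives $L_\xi(t)\leq-2^{t-\tau}h(\tau)$ for $t\leq\tau+1$.

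If $t\leq\tau$, then $h(t)\leq2^{t-\tau}h(\tau)$ by \eqref{eq:steep}. Hence $L_x(t)+L_\xi(t)\leq0$ and $L_\xi(t)\leq0$, so both $\frac32L_x(t)+\frac12L_\xi(t)$ and $L_x(t)+2L_\xi(t)$ are at most $L_x(t)\leq h(t)$. If $t>\tau$, then $L_x(t)\leq h(t)/2$ and $L_\xi(t)\leq h(t)/4$. Indeed, $L_\xi(t)\leq0$ for $t\leq\tau+1$, and $8h(\tau)\leq8e^{-S}h(t)$ for $t\geq\tau+1$. So both expressions are again at most $h(t)$.
\end{proof}

We next describe one step of \eqref{eq:dr}, in coordinates like those used for a hyperplane and an epigraph by \citet{bauschke2016}. For $(z,s)\in\HH$ we have $P_A(z,s)=(z,0)$ and $R_A(z,s)=(z,-s)$. Put
\begin{equation}\label{eq:notation}
    (p,r)=P_B(z,-s),\qquad v=z-p,\qquad \sigma=s+r,\qquad m=\ip{v}{p}.
\end{equation}
For a sequence $\{(z_n,s_n)\}$, the same letters carry the index $n$. Throughout, $\theta=1-\lambda\in(-1,1)$. Then $T_{A,B}(z,s)=(p,s+r)$, and \eqref{eq:dr} with $y_n=(z_n,s_n)$ reads
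\begin{equation}\label{eq:step}
    z_{n+1}=z_n-\lambda v_n=p_n+\theta v_n,\qquad s_{n+1}=s_n+\lambda r_n=\sigma_n-\theta r_n.
\end{equation}
The projection theorem \citep[Theorem~3.16]{bauschke2017} states that
\begin{equation}\label{eq:vi}
    (\forall(x,\rho)\in B)\quad \ip{v}{x-p}\leq\sigma(\rho-r).
\end{equation}

\begin{proposition}\label{prop:step}
Let $F=\{0\}\times[0,\infty)$ and $(z,s)\in\HH$. In the notation \eqref{eq:notation},
\begin{enumerate}
    \item\label{item:fix} $r=0$ if and only if $(z,s)\in F$,
    \item\label{item:angle} if $r>0$, then $p\neq0$ and $\sigma r\leq m\leq\eta(r)\|p\|\|v\|$,
    \item\label{item:flip} if $r>0$, there is $q\in\Ht$ with $(q,r)\in B$, $\|q-p\|\leq2\eta(r)\|p\|$ and $\theta\ip{v}{q}\geq|\theta|m$,
    \item\label{item:never} if $r>0$, then $(z-\lambda v,s+\lambda r)\notin F$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{item:fix} If $r=0$, then $p=0$. Applying \eqref{eq:vi} to $(cr_uu,c^3r_u)\in B$ gives $\ip{z}{u}\leq c^2s$ for all $u\in U$ and $c\in(0,1]$. Letting $c\downarrow0$ and using the density of $U$, we get $z=0$, and then $s\geq0$. Conversely, $P_B(0,-s)=0$ for $s\geq0$, since $0\in B\subseteq\Ht\times[0,1]$.

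\ref{item:angle} Proposition~\ref{prop:set}\ref{item:lower} gives $p\neq0$, and \eqref{eq:vi} at the origin gives $m\geq\sigma r$. Let $\xi$ be given by Proposition~\ref{prop:set}\ref{item:dilate} for $(p,r)$. Then \eqref{eq:vi} at $(\frac32p+\frac12\xi,r)$ gives $m\leq-\ip{v}{\xi}\leq\eta(r)\|p\|\|v\|$.

\ref{item:flip} If $\theta\geq0$, take $q=p$. If $\theta<0$, take $q=p+2\xi$, for which $\ip{v}{q}=m+2\ip{v}{\xi}\leq-m$.

\ref{item:never} Suppose that $p+\theta v=0$ and $\sigma-\theta r\geq0$. As $p\neq0$, both $\theta$ and $v$ are nonzero. If $\theta<0$, then $m=\|p\|\|v\|>\eta(r)\|p\|\|v\|$. If $\theta>0$, then $m<0<\sigma r$. Both cases contradict \ref{item:angle}.
\end{proof}

By \ref{item:angle}, when $s_n\geq0$ and $r_n$ is small, the step $v_n$ is almost orthogonal to $p_n$. We now show that this prevents $\|z_n\|$ from tending to zero.

\begin{proposition}\label{prop:orbit}
Let $\lambda\in(0,2)$ and $z_0\in\Ht\setminus\{0\}$. Let $\{s_n\}$ be either identically zero, or positive, nondecreasing and bounded. Define $z_{n+1}=z_n-\lambda v_n$, with $v_n$ as in \eqref{eq:notation}. Then,
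\begin{enumerate}
    \item\label{item:norm} $\|z_n\|$ decreases to a positive limit,
    \item\label{item:mean} $\frac1N\sum_{n=0}^{N-1}z_n-z_N\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:step} and induction, $z_n\neq0$, $r_n>0$ and $p_n\neq0$ for all $n$. Put
\[
    w_n=2s_nr_n+r_n^2,\qquad a_n=\|v_n\|^2+w_n,\qquad b_n=\|z_n\|^2-a_n=\|p_n\|^2+2m_n-w_n.
\]
Since $0<w_n\leq2\sigma_nr_n\leq2m_n$, we have
\begin{equation}\label{eq:basic}
    0<r_n^2\leq a_n\leq\|v_n\|^2+2m_n\leq\|z_n\|^2,\qquad 0<\|p_n\|^2\leq b_n\leq\|z_n\|^2.
\end{equation}
Expanding $z_n=p_n+v_n$ and $z_{n+1}=p_n+\theta v_n$ gives
\begin{equation}\label{eq:loss}
    \|z_n\|^2-\|z_{n+1}\|^2=2\lambda m_n+(1-\theta^2)\|v_n\|^2>0.
\end{equation}
As $(p_n,r_n)$ is the point of $B$ nearest to $(z_n,-s_n)$,
\begin{equation}\label{eq:extremal}
\begin{aligned}
    a_n&=\min_{(x,\rho)\in B}\big\{\|z_n-x\|^2+2s_n\rho+\rho^2\big\},\\
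    b_n&=\max_{(x,\rho)\in B}\big\{2\ip{z_n}{x}-\|x\|^2-2s_n\rho-\rho^2\big\}.
\end{aligned}
\end{equation}
Let $\beta_n=1$ if $\{s_n\}$ is identically zero, and $\beta_n=s_n/\sup_ks_k$ otherwise. In both cases $0<\beta_n\uparrow1$ and $s_{n+1}=s_n\beta_{n+1}/\beta_n$. Testing the minimum for $a_{n+1}$ with $(p_n,r_n)$ gives $a_{n+1}\leq(\theta^2\|v_n\|^2+w_n)\beta_{n+1}/\beta_n$. Hence the numbers $d_n=a_n/\beta_n\geq a_n$ are nonincreasing, and
\begin{equation}\label{eq:descent}
    \delta_n:=1-\frac{d_{n+1}}{d_n}\geq(1-\theta^2)\frac{\|v_n\|^2}{a_n}.
\end{equation}

\ref{item:norm} By \eqref{eq:loss}, it suffices to rule out $z_n\to0$, so assume that this holds. By \eqref{eq:basic} and \eqref{eq:eta}, we then have $d_n\to0$ and $\eta_n:=\eta(r_n)\to0$.

\emph{Step 1: $\limsup_n\|p_n\|/\|z_n\|=1$.} Suppose not. We show that $b_n/\|z_n\|^2$, which plays the role of the Rayleigh quotient in the power method, grows geometrically. Put
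\[
    c_n=|\theta|+(1-|\theta|)\frac{\|p_n\|}{\|z_n\|}>0.
\]
There is $\gamma>1$ with $c_n\leq\gamma^{-3}$ for all large $n$. Since $m_n>0$,
\begin{equation}\label{eq:contract}
    \|z_{n+1}\|\leq\big\|p_n+|\theta|v_n\big\|=\big\||\theta|z_n+(1-|\theta|)p_n\big\|\leq c_n\|z_n\|.
\end{equation}
Proposition~\ref{prop:step}\ref{item:angle} and $\|v_n\|\leq\|z_n\|$ give $(c_n-|\theta|)m_n\leq\eta_n\|p_n\|^2$. So the point $q_n$ of Proposition~\ref{prop:step}\ref{item:flip} satisfies $\|q_n\|\leq(1+2\eta_n)\|p_n\|$ and
\[
    \ip{z_{n+1}}{q_n}\geq(1-2\eta_n)\|p_n\|^2+|\theta|m_n\geq(1-3\eta_n)\|p_n\|^2+c_nm_n.
\]
For large $n$, the point $(\gamma c_nq_n,\gamma^3c_n^3r_n)$ lies in $B$ by Proposition~\ref{prop:set}\ref{item:shrink}. Using it in the maximum for $b_{n+1}$ in \eqref{eq:extremal}, we obtain, for all large $n$,
\begin{align*}
    \frac{b_{n+1}}{c_n^2}
    &\geq\frac{2\gamma}{c_n}\ip{z_{n+1}}{q_n}-\gamma^2\|q_n\|^2-\gamma^3c_n\frac{\beta_{n+1}}{\beta_n}w_n\\
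    &\geq\big(2\gamma^4(1-3\eta_n)-\gamma^2(1+2\eta_n)^2\big)\|p_n\|^2+2\gamma m_n-\frac{\beta_{n+1}}{\beta_n}w_n\ \geq\ \gamma b_n.
\end{align*}
The last inequality holds because $\eta_n\to0$, $2\gamma^4-\gamma^2>\gamma$ and $\beta_{n+1}/\beta_n\to1$. With \eqref{eq:contract}, this gives $b_{n+1}/\|z_{n+1}\|^2\geq\gamma b_n/\|z_n\|^2$ for all large $n$. That is impossible, as these quotients lie in $(0,1]$.

\emph{Step 2: the relative losses $\varepsilon_n=1-\|z_{n+1}\|^2/\|z_n\|^2$ are summable.} Put $Q_n=d_n/\|z_n\|^2$. By \eqref{eq:basic}, $\beta_nQ_n\leq1-\|p_n\|^2/\|z_n\|^2$, so $\liminf_nQ_n=0$ by Step~1. Next,
\[
    m_n\leq\|v_n\|^2+3\eta_n^2\|z_n\|^2\frac{\|v_n\|^2}{a_n}.
\]
This is trivial if $m_n\leq\|v_n\|^2$. Otherwise $a_n\leq3m_n$, and it follows from $m_n^2\leq\eta_n^2\|z_n\|^2\|v_n\|^2$. Let $K=12/(1-\theta^2)$. Once $d_n\leq1$, we deduce from \eqref{eq:loss}, \eqref{eq:descent} and $r_n\leq\sqrt{d_n}$ that
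\begin{equation}\label{eq:key}
    \varepsilon_n\leq\frac{4m_n+\|v_n\|^2}{\|z_n\|^2}\leq\Big(\frac{5a_n}{\|z_n\|^2}+12\eta_n^2\Big)\frac{\|v_n\|^2}{a_n}\leq K\Big(Q_n+\eta\big(\sqrt{d_n}\big)^2\Big)\delta_n.
\end{equation}
Choose $N$ with $d_N\leq1$ and $K(Q_N+\eta(\sqrt{d_N})^2)\leq\frac12$. If $n\geq N$ and $Q_n\leq Q_N$, then \eqref{eq:key} gives $1-\varepsilon_n\geq1-\delta_n/2\geq\sqrt{1-\delta_n}$, and hence
\[
    Q_{n+1}=Q_n\frac{1-\delta_n}{1-\varepsilon_n}\leq Q_n\sqrt{d_{n+1}/d_n}.
\]
By induction, $Q_n\leq Q_N\sqrt{d_n/d_N}$ for all $n\geq N$. For $j\in\N$, let $I_j=\{n\geq N:4^{-j-1}<d_n\leq4^{-j}\}$. Telescoping gives $\sum_{n\in I_j}\delta_n\leq4^{j+1}\sum_{n\in I_j}(d_n-d_{n+1})\leq4$. Therefore, by \eqref{eq:key} and \eqref{eq:eta},
\[
    \sum_{n\geq N}\varepsilon_n\leq4K\sum_{j\in\N}\Big(\frac{Q_N}{\sqrt{d_N}}2^{-j}+\eta(2^{-j})^2\Big)<\infty.
\]
As $0<\varepsilon_n<1$, the product $\prod_n(1-\varepsilon_n)$ is positive. This contradicts $z_n\to0$.

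\ref{item:mean} We argue along the lines of \citet[Theorem~3.1]{bauschke2026b}. By \eqref{eq:loss} and \eqref{eq:basic}, $\sum_nd_n<\infty$. By \eqref{eq:descent}, $(1-\theta^2)\|v_n\|^2\leq d_n-d_{n+1}$, so summation by parts gives $\sum_n(n+1)\|v_n\|^2<\infty$. The Cauchy--Schwarz inequality and Kronecker's lemma now yield
\[
    \Big\|\frac1N\sum_{n=0}^{N-1}z_n-z_N\Big\|^2=\Big\|\frac\lambda N\sum_{n=0}^{N-1}(n+1)v_n\Big\|^2\leq\frac{\lambda^2}N\sum_{n=0}^{N-1}(n+1)^2\|v_n\|^2\to0.\qedhere
\]
\end{proof}

To obtain the main theorem, it remains to show that every nonconstant orbit of \eqref{eq:dr} eventually lies strictly above $A$. This is the purpose of the term $-r2^t$ in $h_r$.

\begin{theorem}\label{thm:main}
Let $\HH=\ell^2(\Z)\times\R$ and let $A,B$ be given by \eqref{eq:sets}. Take any $\lambda\in(0,2)$ and any $y_0\in\HH\setminus\Fix T_{A,B}$, and let $\{y_n\}$ be generated by \eqref{eq:dr}. Then,
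\begin{enumerate}
    \item\label{item:sets} $A$ is a closed hyperplane, $B$ is closed and convex, $A\cap B=\{0\}$, and $\Fix T_{A,B}=\{0\}\times[0,\infty)$,
    \item\label{item:weak} $y_n\rightharpoonup y=(0,s_\infty)$ for some $s_\infty>0$, $P_A(y_n)\rightharpoonup0$ and $P_BR_A(y_n)\rightharpoonup0$,
    \item\label{item:strong} $\|y_n-y\|$, $\|P_A(y_n)\|$ and $\|P_BR_A(y_n)\|$ converge to a common limit $\nu>0$,
    \item\label{item:cesaro} the Ces\`aro means of $\{y_n-y\}$, $\{P_A(y_n)\}$ and $\{P_BR_A(y_n)\}$ converge weakly to $0$, and their norms converge to $\nu$.
\end{enumerate}
In particular, none of these six sequences has a strongly convergent subsequence.
\end{theorem}

\begin{proof}
\ref{item:sets} Since $T_{A,B}(z,s)=(p,s+r)$, this follows from Propositions~\ref{prop:set} and~\ref{prop:step}\ref{item:fix}.

\ref{item:weak} Write $y_n=(z_n,s_n)$. By Proposition~\ref{prop:step}, no $y_n$ is a fixed point and $r_n>0$ for all $n$. So $\{s_n\}$ is strictly increasing. Theorem~\ref{thm:weak} gives
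\begin{equation}\label{eq:limits}
    z_n\rightharpoonup0,\qquad s_n\uparrow s_\infty\in[0,\infty),\qquad v_n\to0,\qquad r_n\to0.
\end{equation}
Only $s_\infty>0$ remains to be shown. Suppose instead that $s_n<0$ for all $n$. Every tail of $\{y_n\}$ satisfies the same assumptions, so we may discard finitely many terms whenever convenient.

\emph{Case 1: $\lambda>1$, so $\theta<0$.} By \eqref{eq:step}, $\sigma_k<-|\theta|r_k$ for all $k$. Fix $u\in U$ with $79\|u\|^2<\theta^2$, and put $\mu_k=-\ip{v_k}{u}$. We may assume that $r_k\leq r_u$ for all $k$. Proposition~\ref{prop:set}\ref{item:raise} and \eqref{eq:vi} give $m_k-79r_k\mu_k\leq80\sigma_kr_k$. Since $m_k\geq\sigma_kr_k$ and $\sigma_k<0$, we obtain
\[
    \mu_k\geq-\sigma_k>|\theta|r_k,\qquad m_k\leq79r_k\mu_k.
\]
Choose $n$ for which $r_n$ is largest. Applying \eqref{eq:vi} at step $k$ to $(p_n,r_n)$ gives
\[
    \ip{v_k}{p_n}\leq m_k+\sigma_k(r_n-r_k)\leq79r_n\mu_k.
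\]
By \eqref{eq:step} and \eqref{eq:limits}, $p_n=|\theta|v_n+\lambda\sum_{k>n}v_k$, where the series converges weakly. Taking inner products with $-u$ and with $p_n$, we find
\[
    M:=-\ip{p_n}{u}=|\theta|\mu_n+\lambda\sum_{k>n}\mu_k\geq\theta^2r_n>0,\qquad \|p_n\|^2\leq79r_nM.
\]
Thus $M^2\leq\|u\|^2\|p_n\|^2<\theta^2r_nM\leq M^2$, a contradiction.

\emph{Case 2: $\lambda\leq1$, so $0\leq\theta<1$.} Put $\kappa_n=\sigma_n+r_n=s_n+2r_n$. The point $(p_n+\theta v_n,r_n-\theta\sigma_n)$ lies on the segment joining $(z_n,-s_n)$ to its projection $(p_n,r_n)$, so it has the same projection onto $B$. This point equals $(z_{n+1},-s_{n+1})+(0,\lambda\kappa_n)$. As $P_B$ is firmly nonexpansive,
\begin{equation}\label{eq:heights}
    (r_n-r_{n+1})^2\leq\lambda\kappa_n(r_n-r_{n+1}).
\end{equation}
In particular, $0\leq r_n-r_{n+1}\leq\lambda\kappa_n$ whenever $\kappa_n\geq0$. Note also that $s_{n+1}=\theta s_n+\lambda\sigma_n$.

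We claim that $\sigma_n\leq0$ for all $n$. If not, we may assume $\sigma_0>0$. Whenever $\sigma_n\geq0$, \eqref{eq:heights} gives
\[
    \sigma_{n+1}=\sigma_n+\lambda r_n-(r_n-r_{n+1})\geq\theta\sigma_n.
\]
Hence $\sigma_n\geq\theta^n\sigma_0$ and $s_n\geq\theta^{n-1}(\theta s_0+n\lambda\sigma_0)$ for $n\geq1$, with $0^0=1$. So $s_n>0$ for some $n$, contrary to our assumption. This proves the claim, and consequently $\kappa_n\leq r_n$ and $s_{n+1}\leq\theta s_n$ for all $n$.

Since $0<r_n\to0$, we may assume $r_1<r_0$, and then $\kappa_0>0$ by \eqref{eq:heights}. Whenever $\kappa_n\geq0$,
\[
    \kappa_{n+1}=\kappa_n+\lambda r_n-2(r_n-r_{n+1})\geq\kappa_n+\lambda\kappa_n-2\lambda\kappa_n\geq0.
\]
Thus $\kappa_n\geq0$ for all $n$. It follows that $\{r_n\}$ is nonincreasing and $r_n\geq|s_n|/2\geq\theta^n|s_0|/2$.

Define points of the convex set $B$ by
\[
    (x_0,\rho_0)=(p_0,r_0),\qquad (x_{n+1},\rho_{n+1})=\theta(x_n,\rho_n)+\lambda(p_n,r_n).
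\]
By induction, $z_n-x_n=\theta^nv_0$, $\rho_n\geq r_n>0$ and $\rho_n\geq n\theta^n\lambda|s_0|/2$. For $k\geq n$, \eqref{eq:vi} gives $\ip{v_k}{x_n-p_k}\leq\sigma_k(\rho_n-r_k)\leq0$, and therefore
\[
    \|z_{k+1}-x_n\|=\|p_k-x_n+\theta v_k\|\leq\|p_k-x_n+v_k\|=\|z_k-x_n\|.
\]
Since $z_k\rightharpoonup0$, we conclude that $\|x_n\|\leq\|z_n-x_n\|=\theta^n\|v_0\|$. If $\theta=0$, then $x_1=0$, contrary to Proposition~\ref{prop:set}\ref{item:lower}. If $\theta>0$, then $\ln(1/\rho_n)=O(n)$, so Proposition~\ref{prop:set}\ref{item:lower} gives $\|x_n\|\geq C\sqrt n\,\theta^n$ for some $C>0$ and all $n\geq1$. This is again a contradiction.

\ref{item:strong} By \ref{item:weak}, there is $n_0$ with $s_{n_0}>0$, and $z_{n_0}\neq0$ because $y_{n_0}$ is not a fixed point. Proposition~\ref{prop:orbit}, applied from index $n_0$ on, gives $\|z_n\|\to\nu>0$. By \eqref{eq:limits}, each of
\[
    y_n-y=(z_n,s_n-s_\infty),\qquad P_A(y_n)=(z_n,0),\qquad P_BR_A(y_n)=(z_n-v_n,r_n)
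\]
differs from $(z_n,0)$ by a sequence that converges strongly to $0$.

\ref{item:cesaro} Neither such differences nor finitely many initial terms affect the asymptotic behaviour of the Ces\`aro means. By Proposition~\ref{prop:orbit}\ref{item:mean}, the $N$th mean of each of the three sequences therefore differs from $(z_N,0)$ by a term that converges strongly to $0$.
\end{proof}

\begin{remark}
Exchanging the two sets does not restore strong convergence. The reflector $R_A$ is a linear isometry with $R_A^2=\id$, so $T_{B,A}=R_AT_{A,B}R_A$. The relaxed orbits of $T_{B,A}$ are thus the sequences $\{R_A(y_n)\}$. Their first shadow is $\{P_BR_A(y_n)\}$, and by Theorem~\ref{thm:weak} their second shadow is asymptotic to it in norm.
\end{remark}

\begin{remark}
Such a pair of sets exists in every infinite-dimensional real Hilbert space. Any such space is isometrically isomorphic to $\Ht\times\R$ with $\Ht=\bigoplus_{j\in J}\ell^2(\Z)$ for some nonempty set $J$. Fix $j_0\in J$. Define $B$ by imposing $L_{x_j}(t)\leq h_r(t)$ for $j=j_0$, and $L_{x_j}(t)\leq r^{\alpha(t)}e^{\varphi(t)}$ for $j\neq j_0$. Let $U$ consist of the vectors whose $j_0$th component is as before and which have only finitely many other nonzero coordinates. Proposition~\ref{prop:set}\ref{item:lower} follows from the $j_0$th component, and the other assertions of that proposition are proved componentwise in the same way. The later proofs use only Proposition~\ref{prop:set} and the inclusion $B\subseteq\Ht\times[0,1]$.
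\end{remark}

\begin{remark}
Proposition~\ref{prop:orbit} gives results of the same kind for other methods. With $s_n=0$ and $\lambda=1$, its iteration is $(z_{n+1},0)=P_AP_B(z_n,0)$. Alternating projections between the sets \eqref{eq:sets}, which converge weakly to $0$ \citep{bregman1965}, thus fail to converge strongly from every nonzero point of $A$. With $s_n=1$, the iteration is gradient descent with step size $\lambda$ for
\[
    \Phi(z)=\tfrac12\operatorname{dist}\big((z,-1),B\big)^2.
\]
This function is convex with a $1$-Lipschitz gradient, and $0$ is its only minimizer. For $\lambda=1$, the same iteration is also the proximal point algorithm for the proper, lower semicontinuous, convex function $x\mapsto\inf\{\rho+\rho^2/2:(x,\rho)\in B\}$, whose only minimizer is $0$ as well. In both cases, every initial point other than the minimizer yields iterates that stay a positive distance away from it. For particular initial points, such behaviour goes back to \citet{baillon1978} in continuous time, to \citet{guler1991} for the proximal point algorithm, and to \citet{hundal2004} for alternating projections.
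\end{remark}

\end{document}
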